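# Quickest Change Detection in Anonymous Sensor Networks with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest change detection when a fusion center receives, at each time, the unordered samples of $n$ independent sensors that have memory. Each sensor follows its own finite-state hidden Markov model on an arbitrary alphabet. We assume that transition probabilities are bounded below and that emission laws satisfy a domination condition. As the false alarm period $\gamma$ grows, the optimal Lorden delay is asymptotic to $\log\gamma/I_n$, where $I_n>0$ is the relative entropy rate of a hidden Markov model with exponentially many states. We prove that $I_n=J+G+o(1)$ as $n\to\infty$, uniformly over such networks. Here $J$ is a Donsker–Varadhan functional of the post-change average distribution, and $G$ is a bounded, explicit divergence between two spectral densities. Suppose further that the change preserves the average distribution and the stationary laws of the hidden states, and that $G$ stays away from zero. Then the optimal delay is $(1+o(1))\log\gamma/G$ in the joint limit $n\to\infty$, $\log\gamma/\log n\to\infty$. A test built from second-order statistics attains this delay within any factor $1+\varepsilon$.

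## I. Introduction

In quickest change detection (QCD), observations arrive sequentially and their law changes at an unknown moment. An alarm should follow that moment quickly and should rarely precede it [2], [3]. In an anonymous sensor network, the samples of each time step reach the fusion center as an unordered batch, which we call a *snapshot*. Sun, Zou, Zhang and Li [1] solved this problem for snapshots that are independent over time. The first extension they propose is to remove that independence.

Memory alters the problem in two ways. First, consecutive samples of a sensor cannot be paired, so the likelihood sums over all ways of threading the snapshots into $n$ trajectories. Second, a change may leave the law of every single snapshot intact. For example, occupancy sensors may begin to switch more slowly while being occupied equally often. The one-snapshot likelihood ratio of [1] is then identically one, and all evidence lies in the dynamics.

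In this paper, we determine how much evidence survives anonymity, up to an additive error that vanishes as the network grows. It has two parts. One is carried by the average distribution of the samples and is typically of order $n$. The other is carried by the fluctuations around that average and is of order one.

### A. Related Works

For memoryless sensors, Chen and Wang [4] found the optimal anonymous test and its error exponent on finite alphabets. Related problems with unlabeled samples are treated in [5], [6]. The exactly optimal mixture CuSum, and the leading term of its information number on finite alphabets, are due to [1]. These works assume independence over time.

General theory for dependent data [3], [7] expresses the optimal delay through a relative entropy rate, but does not evaluate that rate. Here the hidden chain has exponentially many states, and the usual mixing constants deteriorate exponentially in $n$.

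Unordered snapshots of Markov chains are also known as aggregate data. Gaussian approximations [8], [9] and large-deviation approximations [10] are well known for a fixed horizon and a growing population. The broken sample problem [11], [12] concerns two snapshots. Sequential detection needs the opposite order of limits, with the horizon tending to infinity first. We are not aware of an earlier evaluation of the rate in that order.

A single snapshot is a permutation mixture, and its density is a permanent. Han and Niles-Weed [13] and Liang and Han [14] bound its distance from an i.i.d. sample. Gaussian limits of related permanents appear in [15], and the fixed-composition covariance on finite alphabets is studied in [16]. We adapt the complex Gaussian argument of [13] and prove the uniform one-snapshot estimates that we need.

We also borrow exponential tilting of Markov chains [17], conditioning on hidden states [18], hypercontractive decoupling [19], and the identification of a likelihood ratio through its second moment [20].

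| Existing studies | This paper |
|---|---|
| [1], [4]: memoryless sensors, leading term on finite alphabets | Hidden Markov sensors, general alphabets, error $o(1)$ |
| [3], [7]: delay in terms of an unevaluated rate | Explicit rate for large networks |
| [8]–[12]: fixed horizon | Infinite horizon |
| [13]–[16]: a single batch | Dependent snapshots |

### B. Main Contributions

All results concern the $L$-regular networks of Definition 1. Their sensors need not form groups.

We first prove that the information rate is $J+G+o(1)$, uniformly over these networks (Theorem 1). The main difficulty is to exchange the limits in time and in network size. We bound the rate from both sides by divergences of one block, whose length does not depend on $n$.

We then consider changes that preserve the average distribution and have $G$ bounded away from zero. When $\log\gamma/\log n\to\infty$, a quadratic test attains delay $(1+\varepsilon)\log\gamma/G$. No test does asymptotically better than $\log\gamma/G$ if the stationary laws of the hidden states are also preserved. On a fixed finite alphabet, the test need not know the post-change model (Theorem 2).

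Finally, we evaluate the rate for identical finite Markov chains with positive kernels. Every change of kernel is detectable. If the stationary law is preserved, the information of the whole network converges to an explicit positive constant.

### C. Paper Organization

Section II states the problem. Section III relates the delay to an information rate and introduces a tilted network. Section IV contains the main theorems. Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Sensors with Memory

There are $n$ independent sensors with samples in a measurable space $\mathcal X$. Sensor $i$ has a hidden state $S_i[t]$ in a finite set. In regime $\theta\in\{0,1\}$, the state moves from $s$ to $s'$ with probability $P_{\theta,i}(s,s')$. The sample $X_i[t]$ is then drawn from an emission law $E_{\theta,a}$, where $a=(i,s,s')$ is called an *edge*. Let $\pi_{\theta,i}$ be the stationary law of the state. The *mixture* of regime $\theta$ is

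$$\mu_\theta=\frac1n\sum_{a=(i,s,s')}\pi_{\theta,i}(s)P_{\theta,i}(s,s')E_{\theta,a}.$$

We write $\mu=\mu_1$ and $r_{\theta,a}=dE_{\theta,a}/d\mu_\theta$.

**Definition 1.** The network is *$L$-regular* if all emission laws are mutually absolutely continuous, $D(\mu_1\|\mu_0)<\infty$, and for both regimes and all edges,

$$P_{\theta,i}(s,s')\ge 1/L,\qquad r_{\theta,a}\le L,\qquad \int r_{\theta,a}^{-1}\,d\mu\le L .$$

The following networks are $L$-regular with $L$ independent of $n$, provided that their transition probabilities are bounded below.

- Any collection of sensors whose emission laws have uniformly bounded likelihood ratios.
- Finitely many fixed groups with proportions bounded below, whose emissions are Poisson, or Gaussian with a common covariance.
- Directly observed Markov chains on a finite alphabet.

For the last case, let $P\ge\delta$ entrywise and put $\epsilon=\delta|\mathcal X|/2$. Then $P=P'N$, where $P'=(P-\delta/2)/(1-\epsilon)$ and $N(s,x)=(1-\epsilon)\mathbf 1\{s=x\}+\delta/2$. Take the intermediate variable as the hidden state. One step from $s$ emits $x$ and moves to $s'$ with probability $N(s,x)P'(x,s')\ge\delta^2/4$. The hidden stationary law $(\pi-\delta/2)/(1-\epsilon)$ is preserved whenever the stationary law $\pi$ of the chain is.

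### B. Quickest Change Detection

The network starts in stationarity under regime 0, and regime 1 governs all steps $t\ge\nu$. At time $t$, the fusion center receives the vector $X^n[t]$ of the $n$ samples, ordered by an unknown permutation $\sigma_t$. With $\Omega=(\sigma_1,\sigma_2,\dots)$, we use the criteria of [1]:

$$\mathrm{WADD}(\tau)=\sup_{\nu,\Omega}\operatorname{ess\,sup}\mathbb E^\nu_\Omega\big[(\tau-\nu)^+\mid X^n[1],\dots,X^n[\nu-1]\big],$$

$$\mathrm{WARL}(\tau)=\inf_\Omega\mathbb E^\infty_\Omega[\tau].$$

The goal is to minimize WADD subject to $\mathrm{WARL}\ge\gamma$.

By averaging over $\Omega$, every rule performs at least as well on independently and uniformly shuffled snapshots as in its worst case. We therefore prove lower bounds for shuffled snapshots. All our tests ignore the order, and their delay bounds hold from every hidden state, so they apply to every $\Omega$.

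Let $F_{\theta,T}$ be the density of $T$ stationary shuffled snapshots with respect to $\mu^{\otimes nT}$. The *information rate* is

$$I_n=\lim_{T\to\infty}\frac1T D(F_{1,T}\|F_{0,T}).$$

### C. Notations

- The constants $B$, $C$ and $\varrho<1$ depend only on $L$, and $C_T$ also depends on $T$.
- In statements about large networks, $o(1)$ is uniform over $L$-regular networks as $n\to\infty$, with $T$ fixed.
- $L_0^2(\mu)$ is the space of centered square-integrable functions. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex arguments. The trace and Hilbert–Schmidt norms are $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$.
- For positive definite $U$ and $V$, let $\mathcal D(U,V)=\frac12[\operatorname{tr}(V^{-1}U-\mathrm{Id})-\log\det(V^{-1}U)]$.
- $\phi_{m,\Gamma}$ is the density of $\mathcal N(m,\Gamma)$ with respect to $\mathcal N(0,\mathrm{Id})$.

## III. Optimal Delay and a Tilted Network

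### A. The Information Rate Determines the Delay

We use two elementary facts.

**(F1)** If a test raises a false alarm at each inspection with probability at most $1/(2\gamma)$, its run length has mean at least $\sum_{j\ge0}(1-j/(2\gamma))^+\ge\gamma$.

**(F2)** Suppose $\mathbb E^\infty\tau\ge\gamma$. By truncating $\tau$, we may assume that this mean is finite. Draw $\nu$ with probability $\mathbb P^\infty(\tau\ge\nu)/\mathbb E^\infty\tau$, and draw the history conditionally on $\tau\ge\nu$. Without a change, $\mathbb P(\tau<\nu+W)\le W/\gamma$ for every integer $W\geq1$. With a change at $\nu$, $\mathbb E[\tau-\nu]\le\mathrm{WADD}(\tau)$.

The next result follows the method of Lai [3].

**Proposition 1.** *For every $L$-regular network, $I_n$ exists and is finite. If $I_n>0$, then as $\gamma\to\infty$ with $n$ fixed,*

$$\inf_{\tau:\mathrm{WARL}(\tau)\ge\gamma}\mathrm{WADD}(\tau)\sim\frac{\log\gamma}{I_n}.$$

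*Proof.* Let $F^s_{\theta,T}$ be the density when the vector of initial states is $s$. Stationary probabilities are at least $1/L$, so $F^s_{\theta,T}\le L^nF_{\theta,T}$. Hence $\log(L^nF_{\theta,T})$ is subadditive along the observations. Under regime 1, its absolute value is at most a sum of $T$ stationary integrable terms. By Kingman's theorem [21], $T^{-1}\log F_{\theta,T}$ converges almost surely and in mean to a finite constant.

Positivity of the first step gives $F^s_{\theta,T}\ge c(X^n[1])F_{\theta,T-1}(X^n[2],\dots,X^n[T])$ with $c>0$. Therefore, under regime 1 and from every initial state,

$$T^{-1}\log\big(F^s_{1,T}/F^{s'}_{0,T}\big)\to I_n\quad\text{almost surely, for all }s,s'. \tag{1}$$

For the upper bound, let $W=\lceil(1+\varepsilon)\log(2\gamma)/I_n\rceil$. Stop when $F_{1,W}/F_{0,W}\ge2\gamma$ on the last $W$ snapshots. By (F1), $\mathrm{WARL}\ge\gamma$. By (1), each successive post-change window stops the test with conditional probability $1-o(1)$. Thus $\mathrm{WADD}\le(1+o(1))W$.

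For the lower bound, use (F2) with $W=\lfloor(1-\varepsilon)\log\gamma/I_n\rfloor$. Given the history, the likelihood ratio of the next $W$ snapshots is at most $\max_{s,s'}F^s_{1,W}/F^{s'}_{0,W}$. By (1), the post-change probability of $\tau<\nu+W$ is at most $o(1)+e^{(1+\varepsilon)WI_n}W/\gamma=o(1)$. Thus $\mathrm{WADD}\ge(1-o(1))W$. ∎

### B. The Tilted Network

For $g\in L^1(\mu)$, let $z_a=\int e^g\,dE_{0,a}$. Let $e^{\Lambda_i(g)}$ and $v_i$ be the Perron root and right eigenvector of the matrix $[P_{0,i}(s,s')z_{(i,s,s')}]$. We set $\Lambda_i(g)=\infty$ if an entry is infinite. Define

$$J=\sup_{g\in L^1(\mu)}\Big\{n\int g\,d\mu-\sum_{i=1}^n\Lambda_i(g)\Big\}. \tag{2}$$

The post-change model enters $J$ only through its mixture. For memoryless sensors, (2) is the dual form of the convex program in [1], [4].

Tilting regime 0 by $g$ produces a new regime, denoted by $*$:

$$P_{*,i}(s,s')=\frac{P_{0,i}(s,s')\,z_a\,v_i(s')}{e^{\Lambda_i(g)}v_i(s)},\qquad dE_{*,a}=\frac{e^g}{z_a}\,dE_{0,a}.$$

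**Lemma 1.** *The supremum in (2) is attained, uniquely up to an additive constant. At the maximizer, regime $*$ has mixture $\mu$. For $\theta\in\{*,1\}$, the densities $e_{\theta,a}=dE_{\theta,a}/d\mu$ and the transition matrices satisfy*

$$e_{\theta,a}\le B,\qquad\int e_{\theta,a}^{-1}\,d\mu\le B,\qquad P_{\theta,i}\ge1/B. \tag{3}$$

*Moreover,*

$$\Big|\log\frac{F_{*,T}}{F_{0,T}}-\sum_{t=1}^T\sum_{i=1}^n\big(g(X_i[t])-\Lambda_i(g)\big)\Big|\le Cn. \tag{4}$$

*Finally, $J=0$ if and only if $\mu_0=\mu_1$, and in that case regime $*$ is regime 0.*

The proof is in Appendix A. Taking expectations in (4) gives the exact decomposition

$$I_n=J+I_n^*,\qquad I_n^*=\lim_{T\to\infty}\frac1TD(F_{1,T}\|F_{*,T}). \tag{5}$$

It remains to compare two regimes that have the same mixture.

## IV. The Information Rate and a Computationally Efficient Test

### A. The Information Rate of a Large Network

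Let $\psi_{\theta,a}=e_{\theta,a}-1$ for $\theta\in\{*,1\}$. Let $H\subset L_0^2(\mu)$ be the finite-dimensional span of these functions. Define the *fluctuation* $Y[t]\in H$ by

$$\langle Y[t],z\rangle=\frac1{\sqrt n}\sum_{i=1}^nz(X_i[t]),\qquad z\in H.$$

It is a function of the snapshot. Under both stationary regimes it is centered, and its spectral density $\Phi_\theta$ is given by

$$\langle z,\Phi_\theta(\omega)z'\rangle=\sum_{u\in\mathbb Z}e^{-\mathrm iu\omega}\,\frac1n\sum_{i=1}^n\operatorname{Cov}_\theta\big(z(X_i[u]),z'(X_i[0])\big).$$

This is an average of single-sensor spectra. Let

$$G=\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal D\big(\Phi_1(\omega),\Phi_*(\omega)\big)\,d\omega. \tag{6}$$

Enlarging $H$ within $L^2_0(\mu)$ does not change $G$, because both spectra are the identity on the complement of $H$.

**Theorem 1.** *For every $L$, we have $0\le G\le C$ and*

$$\sup\,|I_n-J-G|\longrightarrow0\qquad(n\to\infty),$$

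*where the supremum is over all $L$-regular networks of $n$ sensors, on all alphabets.*

The proof uses two results. The first decouples blocks across a gap whose length does not depend on $n$.

**Lemma 2.** *For every $p>1$ there is an integer $\Delta=\Delta(p,L)$ with the following property. Let $f_1,\dots,f_N\ge0$ be functions of blocks of snapshots, with consecutive blocks separated by $\Delta$ steps. Then, under the stationary regime $*$,*

$$\mathbb E\prod_{j=1}^Nf_j\le\prod_{j=1}^N(\mathbb Ef_j^p)^{1/p}.$$

The second evaluates one block. Run the stationary regime $\theta\in\{*,1\}$ for $T$ steps. Let $b_\theta$ be either trivial or the collection of all hidden states at times $0$ and $T$. Let $F_\theta^b$ be the density of the $T$ shuffled snapshots given $b_\theta$, and put $d(b_*,b_1)=D(F_1^b\|F_*^b)$. Let $\Gamma_\theta$ be the covariance of $Y=(Y[1],\dots,Y[T])$, and let

$$\ell(Y)=\log\big(\phi_{0,\Gamma_1}(Y)/\phi_{0,\Gamma_*}(Y)\big).$$

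**Proposition 2.** *We have $G\le C$. For every fixed $T$ and every coupling of $b_*$ and $b_1$,*

$$\mathbb E\,|d(b_*,b_1)-TG|\le C+o(1), \tag{7}$$

*with $C$ independent of $T$. Under both regimes, $\ell(Y)-\log(F_{1,T}/F_{*,T})\to0$ in probability and $\mathbb E\,\ell(Y)^2\le C_T$. Also, $\mathbb E_1\ell(Y)=\mathcal D(\Gamma_1,\Gamma_*)$, and this differs from $TG$ by at most $C$.*

Lemma 2 is proved in Appendix B, and Proposition 2 in Appendices C and D.

*Proof of Theorem 1.* By (5), it suffices to show that $I_n^*=G+o(1)$.

For the upper bound, split $NT$ steps into $N$ blocks. In each regime, condition on the hidden states at times $0,T,\dots,NT$. The blocks are then independent. Couple the two sequences of states independently. Joint convexity of relative entropy gives

$$D(F_{1,NT}\|F_{*,NT})\le N\,\mathbb E\,d(b_*,b_1).$$

Let $N\to\infty$ with $n$ fixed, and then apply (7):

$$I_n^*\le G+C/T+o(1).$$

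For the lower bound, fix $p>1$ and take $N$ blocks of length $T$ separated by gaps $\Delta$. Let $f_j=(F_{1,T}/F_{*,T})^{1/p}$, evaluated on block $j$. Lemma 2 gives $\mathbb E_*\prod_jf_j\le1$. The variational formula for relative entropy then yields

$$D\big(F_{1,N(T+\Delta)}\|F_{*,N(T+\Delta)}\big)\ge\mathbb E_1\sum_j\log f_j=\frac NpD(F_{1,T}\|F_{*,T}).$$

Let $N\to\infty$, and apply (7) with trivial conditioning:

$$I_n^*\ge\frac{TG-C}{p(T+\Delta)}-o(1).$$

Since $G\le C$, the theorem follows by letting $n\to\infty$, then $T\to\infty$, and then $p\downarrow1$. ∎

### B. A Computationally Efficient Test

When $J$ is large, a linear statistic is nearly optimal. By (4), the exponential of the sum of $g(X_i[t])-\Lambda_i(g)$ over any window has pre-change mean at most $e^{Cn}$. After the change, this sum grows at rate $J$. The window test of Proposition 1, applied to this sum with threshold $\log(2\gamma)+Cn$, therefore has delay at most $(1+o(1))\log\gamma/J$ for fixed $n$. By Theorem 1, this is optimal within a factor $1+O(1/J)$ for large networks.

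We now turn to $\mu_0=\mu_1$, where $J=0$ and the linear statistic is useless. Fix $p>1$, a block length $T$ and a level $h>0$. Take blocks separated by gaps $\Delta(p,L)$. For block $j$, compute

$$Z_j=\frac1p\Big(\max\{-h,\min\{\ell(Y),h\}\}-1\Big).$$

Let $\tau_e$ stop at the end of the first block at which the last $N$ values of $Z_j$ sum to at least $\log(2\gamma)$, where

$$N=\Big\lceil\frac{(1+\varepsilon/2)\log(2\gamma)}{(T+\Delta)G}\Big\rceil.$$

The statistic is a clipped quadratic form in the fluctuations. For a fixed finite alphabet or a fixed number of groups, the dimension of $H$ is bounded, and the cost per step is $O(n)$.

**Theorem 2.** *Fix $L$ and $G_0>0$. Consider $L$-regular networks with $\mu_0=\mu_1$ and $G\ge G_0$. Let $n\to\infty$ and $\log\gamma/\log n\to\infty$.*

*(a) For every $\varepsilon>0$, there are fixed $p,T,h$ such that, eventually,*

$$\mathrm{WARL}(\tau_e)\ge\gamma,\qquad\mathrm{WADD}(\tau_e)\le(1+\varepsilon)\frac{\log\gamma}{G}.$$

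*(b) If also $\pi_{0,i}=\pi_{1,i}$ for all $i$, then*

$$\inf_{\tau:\mathrm{WARL}(\tau)\ge\gamma}\mathrm{WADD}(\tau)=(1+o(1))\frac{\log\gamma}{G}.$$

*(c) On a fixed finite alphabet, the guarantee in (a) is achieved by a test that does not depend on the post-change model.*

The proof is in Appendix E. Unlike Proposition 1, this result does not require $\gamma$ to tend to infinity before $n$. It covers false alarm periods that are only slightly superpolynomial in the network size.

## V. Examples

### A. Identical Markov Sensors

**Corollary 1.** *Let all sensors be directly observed Markov chains on a finite alphabet. Let their kernel change from $P_0$ to $P_1$, both fixed and entrywise positive, with stationary laws $\pi_0$ and $\pi_1$. Then*

$$I_n=n\max_{u>0}\sum_x\pi_1(x)\log\frac{u(x)}{(P_0u)(x)}+G+o(1).$$

*At a maximizer $u$, put $P_*(x,y)=P_0(x,y)u(y)/(P_0u)(x)$. View $P_*$ and $P_1$ as operators on $L_0^2(\pi_1)$, and let $\Xi_\theta=\mathrm{Id}-P_\theta^\dagger P_\theta$, where $\dagger$ denotes the adjoint. Then*

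$$G=\mathcal D(\Xi_1,\Xi_*)+\tfrac12\operatorname{tr}\big[\Xi_*^{-1}(P_1-P_*)^\dagger(P_1-P_*)\big].$$

*In particular, if $\pi_0=\pi_1$ and $P_0\ne P_1$, then $I_n\to G>0$.*

*Proof.* Let $v$ be the right Perron vector of $[P_0(x,y)e^{g(y)}]$, and put $u=e^gv$. Then $g-\Lambda_i(g)=\log(u/P_0u)$, and the tilted samples form a chain with kernel $P_*$. Every positive $u$ arises in this way. This identifies $J$.

The fluctuation satisfies $\mathbb E[Y[t+1]\mid\text{past}]=P_\theta^\dagger Y[t]$ and has covariance $\mathrm{Id}$. It therefore has the spectrum of a first-order autoregression with innovation covariance $\Xi_\theta$. By Proposition 2, $G$ is the divergence rate between the two Gaussian autoregressions, which is the displayed expression. ∎

Consider two states with an unchanged stationary law, and let $\lambda_0$ and $\lambda_1$ be the second eigenvalues of the kernels. Then

$$G=\frac{\lambda_0(\lambda_0-\lambda_1)}{1-\lambda_0^2}+\frac12\log\frac{1-\lambda_0^2}{1-\lambda_1^2}.$$

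For example, let the switching probability of symmetric binary sensors drop from $0.25$ to $0.1$. One labeled sensor supplies about $0.072$ nats per step, whereas $G\approx0.167$. A very large anonymous network is thus worth about $2.3$ labeled sensors.

### B. Heterogeneous Sensors

Let sensor $i$ be a symmetric binary chain with second eigenvalue $\lambda_{\theta,i}$, bounded away from $\pm1$. Every stationary snapshot then consists of i.i.d. fair bits, in both regimes. The spectrum is the scalar function

$$\Phi_\theta(\omega)=\frac1n\sum_{i=1}^n\frac{1-\lambda_{\theta,i}^2}{|1-\lambda_{\theta,i}e^{\mathrm i\omega}|^2}.$$

Its Fourier coefficients are the moments of the empirical distribution of the eigenvalues. Suppose these empirical distributions converge to different limits in the two regimes. Then $G$ has a positive limit, and Theorem 2 gives the optimal delay. No individual sensor has to be identified.

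## VI. Conclusion

We evaluated the information rate of regular anonymous networks with memory, up to an additive $o(1)$. It is the sum of a Donsker–Varadhan term and a Gaussian spectral term. For changes that preserve the mixture and the hidden stationary laws, and have $G$ bounded away from zero, the spectral term gives the optimal delay in a joint limit of network size and false alarm period.

Our optimality results are asymptotic, whereas the memoryless result of [1] is exact. When $J+G\to0$, Theorem 1 shows only that $I_n\to0$. If the hidden stationary laws change, the transient after the change may carry additional information, and we have not determined the delay in the joint limit. Dependence between sensors is also left open.

## Appendix A: Proof of Lemma 1

For a probability vector $w$ on the edges, put $R_w=\sum_aw_ar_{0,a}$ and

$$g_w=\log(d\mu/d\mu_0)-\log R_w.$$

We have $R_w\le L$, and $\int R_w^{-1}d\mu\le L$ by convexity. Hence $g_w\in L^1(\mu)$. The numbers $z_a=\int r_{0,a}R_w^{-1}d\mu$ lie in $[L^{-2},L^2]$ by Jensen's inequality, and they are continuous in $w$. The matrices defining $\Lambda_i(g_w)$ thus have entries in $[L^{-3},L^2]$. It follows that the entries of $v_i$ are within a factor $C$ of each other, and that $P_{*,i}\ge1/C$.

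Map $w$ to the probability vector proportional to $\pi_{*,i}(s)P_{*,i}(s,s')/z_a$. By Brouwer's theorem, this map has a fixed point $w$. Let $g=g_w$. The mixture of regime $*$ is then a multiple of $e^gR_w\,\mu_0=\mu$, so it equals $\mu$.

At the fixed point, $w_a\ge1/(Cn)$. Since $\sum_ar_{0,a}\ge n$, we get $R_w\ge1/C$. The formula $e_{*,a}=r_{0,a}/(z_aR_w)$ now gives (3) for regime $*$. For regime 1, (3) is part of Definition 1.

Let $g'$ be another function with finite $\Lambda_i(g')$. The difference $\Lambda_i(g')-\Lambda_i(g)$ is the logarithm of the Perron root of $[P_{*,i}(s,s')\int e^{g'-g}dE_{*,a}]$. Jensen's inequality, applied first to paths and then to emissions, gives

$$\Lambda_i(g')-\Lambda_i(g)\ge\sum_{s,s'}\pi_{*,i}(s)P_{*,i}(s,s')\log\int e^{g'-g}dE_{*,a}\ge\mathbb E_*(g'-g)(X_i[1]).$$

The last inequality is strict unless $g'-g$ is constant. Summing over $i$ proves optimality and uniqueness. If $\mu_0=\mu$, the same argument applies with $g=0$, so $J=0$. Conversely, $J=0$ makes $0$ a maximizer, so $\mu_0=\mu$.

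The likelihood ratio between the two regimes on labeled paths is

$$\exp\Big(\sum_{t,i}\big(g(X_i[t])-\Lambda_i(g)\big)\Big)\prod_{i=1}^n\frac{\pi_{*,i}(S_i[0])\,v_i(S_i[T])}{\pi_{0,i}(S_i[0])\,v_i(S_i[0])}.$$

The first factor is a function of the snapshots, and the second lies in $[e^{-Cn},e^{Cn}]$. Conditioning on the snapshots proves (4). ∎

## Appendix B: Proof of Lemma 2

Let $q=2p/(p+1)$, and let $q'$ be its conjugate exponent. For one sensor, (3) gives

$$P_{*,i}^\Delta(s,s')=\pi_{*,i}(s')\big(1+\eta(s,s')\big),\qquad|\eta|\le C\varrho^\Delta.$$

Choose $\Delta$ so that $|\eta|\le(q-1)/q$. For nonnegative $f$ and $f'$ with stationary mean one,

$$\mathbb Ef(S_i[0])f'(S_i[\Delta])\le1+\tfrac{q-1}q\|f-1\|_1\|f'-1\|_1\le\|f\|_q\|f'\|_q.$$

The last step uses Jensen's and Pinsker's inequalities in the form

$$\log\|f\|_q\ge\tfrac{q-1}q\,\mathbb Ef\log f\ge\tfrac{q-1}{2q}\|f-1\|_1^2.$$

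Thus $P_{*,i}^\Delta$ is a contraction from $L^q$ to $L^{q'}$. Since $q\le q'$, Minkowski's inequality shows that $\mathbf P=\bigotimes_iP_{*,i}^\Delta$ is also a contraction between these spaces.

Let $K_j$ map a function $u$ of the states to $\mathbb E[f_j\,u(\text{final states})\mid\text{initial states}]$, where the states are those of block $j$. Since $1/q=1/p+1/q'$, Hölder's inequality gives $\|K_j\|_{q'\to q}\le\|f_j\|_p$. The lemma follows from

$$\mathbb E\prod_jf_j=\mathbb E\big[K_1\mathbf PK_2\mathbf P\cdots K_N1\big].\qquad∎$$

## Appendix C: Estimates for One Snapshot

### A. Preliminaries

Call a density *admissible* if it satisfies the first two bounds in (3). An admissible density has bounded logarithmic moments, and its logarithm has mean at least $-\log B$. By Jensen's inequality, a product of $k$ admissible densities has integral at least $B^{-k}$.

Let $1+\psi_a$ be admissible, let $w$ be a probability vector, and put $\bar\psi=\sum_aw_a\psi_a$. Then

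$$\Big\|\sum_aw_a\,\psi_a\otimes\psi_a\Big\|\le1-B^{-2}+B\|\bar\psi\|_2. \tag{8}$$

Indeed, this operator has the same nonzero eigenvalues as the kernel $\langle\psi_a,\psi_{a'}\rangle$ on $L^2(w)$. Adding the constant $1-B^{-2}$ increases that kernel in the semidefinite order and makes its entries nonnegative. Its weighted row sums are then at most the right side of (8).

Fix $\theta\in\{*,1\}$ and omit it from the notation. Let $\psi_i[t]$ be the function $\psi_{\theta,a}$ of the edge that sensor $i$ uses at time $t$. Put

$$A=\frac1n\sum_i\mathbb E\,\psi_i[t]\otimes\psi_i[t],\qquad\Sigma=\mathrm{Id}-A.$$

The mixture is $\mu$, so (8) gives $\Sigma\succeq B^{-2}$. Also, $A$ has bounded trace and a bounded integral kernel. The same holds for $A\Sigma^{-1}=\Sigma^{-1}-\mathrm{Id}$, since $0\preceq A\Sigma^{-1}\preceq B^2A$.

We use the following consequence of Taylor's theorem. Let $\xi_1,\dots,\xi_n$ be independent complex variables with $\operatorname{Re}\xi_i\le K\sqrt n$ and $n^{-1}\sum_i\mathbb E|\xi_i|^3\le K$. For large $n$,

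$$\mathbb Ee^{\sum_i\xi_i/\sqrt n}=\exp\Big(\frac1{\sqrt n}\sum_i\mathbb E\xi_i+\frac1{2n}\sum_i\big[\mathbb E\xi_i^2-(\mathbb E\xi_i)^2\big]+O_K(n^{-1/2})\Big). \tag{9}$$

In the rest of this appendix, $p_i=1+\psi_i$ are deterministic admissible densities with $\psi_i\in H$. Put

$$m=\frac1{\sqrt n}\sum_i\psi_i,\qquad\hat A=\frac1n\sum_i\psi_i\otimes\psi_i,\qquad f(x)=\frac1{n!}\operatorname{perm}[p_i(x_j)].$$

Thus $f$ is the density of one shuffled snapshot with these laws. Here $Y$ denotes the fluctuation of that snapshot.

### B. Gaussian Approximation

**Lemma 3.** *(a) We have $\log\|f\|_2^2\le C(1+\|m\|_2^2)$.*

*(b) If $\|m\|_3=O(1)$ and $\|\hat A-A\|_{\rm HS}\to0$, then $\|f-\phi_{m,\Sigma}(Y)\|_{L^2(\mu^{\otimes n})}\to0$.*

*Proof.* Define symmetric tensors $c_k$ by

$$\prod_i\big(1+\langle\psi_i,z\rangle/\sqrt n\big)=\sum_k\langle c_k,z^{\otimes k}\rangle.$$

Expand each $p_i$ as $1+\psi_i$ in the permanent. Terms that depend on different sets of coordinates are orthogonal, so

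$$\|f\|_2^2=\sum_kn^k\binom nk^{-1}\|c_k\|^2.$$

Let $\mathsf Z_0$ and $\mathsf Z$ be independent standard complex Gaussians, in $\mathbb C$ and in the complexification of $H$. We have $\mathbb E|\mathsf Z_0|^{2k}=k!$ and $\mathbb E|\langle c_k,\mathsf Z^{\otimes k}\rangle|^2=k!\|c_k\|^2$. Hence, for $\beta\ge1$,

$$\sum_k\beta^{2k}n^k\binom nk^{-1}\|c_k\|^2=\frac1{n!}\mathbb E\prod_i|\mathsf Z_0+\beta\langle\psi_i,\mathsf Z\rangle|^2. \tag{10}$$

By the arithmetic–geometric mean inequality, for any $K>0$ the product is at most $(1+K/n)^n(|\mathsf Z_0|^2+U)^n$, where

$$U=\beta^2\big\langle\bar{\mathsf Z},(\hat A+m\otimes m/K)\mathsf Z\big\rangle.$$

Integrating out $\mathsf Z_0$ bounds (10) by $e^K\,\mathbb Ee^U$.

Suppose $\|m\|_2\le\sqrt n/(4B^3)$. Choose $K=4B^2(1+\|m\|_2^2)$ and $\beta^2=1+B^{-2}/2$. By (8), the operator defining $U$ has norm at most $1-B^{-4}/4$. Its trace is bounded, so $\mathbb Ee^U\le C$. Thus (10) is at most $\exp(C(1+\|m\|_2^2))$. For larger $m$, part (a) follows from $f\le B^n$.

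For (b), write $\phi=\phi_{m,\Sigma}$ and $Q=\int\phi^2\,d\mathcal N(0,\mathrm{Id})$. We estimate the three terms of $\|f-\phi(Y)\|_2^2$.

Take the logarithm of the product defining $c_k$. Its terms of degree $j\ge3$ have norm $O(n^{1-j/2})$. So for fixed $k$, $c_k$ differs by $o(1)$ from the coefficient $\tilde c_k$ of $\exp(\langle m,z\rangle-\frac12\langle z,Az\rangle)$. This exponential is the Hermite generating function of $\phi$, so Parseval's identity gives $\sum_kk!\|\tilde c_k\|^2=Q$. The bound on (10) controls the tail in $k$ uniformly. Therefore $\|f\|_2^2\le Q+o(1)$.

Next, let $\zeta\sim\mathcal N(0,A\Sigma^{-1})$. Then

$$\phi(y)=(\det\Sigma)^{-1/2}e^{-\langle m,\Sigma^{-1}m\rangle/2}\,\mathbb E_\zeta\,e^{\langle y,\Sigma^{-1}m+\mathrm i\zeta\rangle},$$

and the prefactor is bounded. The function $z=\Sigma^{-1}m+\mathrm i\zeta$ satisfies $|\operatorname{Re}z|=O(\sqrt n)$ and $\mathbb E_\zeta\|z\|_3^3=O(1)$, by the kernel bounds above.

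Under $\bigotimes_ip_i$, apply (9) to $\xi_i=z(X_i)$. The averaged variance is $\int z^2(1+m/\sqrt n)d\mu-\langle z,\hat Az\rangle$. So $\mathbb Ee^{\langle Y,z\rangle}$ differs from its value for $Y\sim\mathcal N(m,\Sigma)$ by a quantity that tends to zero in $\zeta$-probability. Both values are bounded in modulus by their values at $\zeta=0$, which are $O(1)$. Averaging over $\zeta$ gives $\int f\phi(Y)\,d\mu^{\otimes n}=Q+o(1)$.

The same argument under $\mu^{\otimes n}$, with $z=2\Sigma^{-1}m+\mathrm i\sqrt2\,\zeta$, gives $\|\phi(Y)\|_2^2=Q+o(1)$. The three estimates prove (b). ∎

### C. A Lower Bound on the Permanent

**Lemma 4.** *Let $X_1,\dots,X_n$ be independent with admissible densities $q_j$. Put $m'=n^{-1/2}\sum_j(q_j-1)$ and $\Theta=1+\|m\|_{10}+\|m'\|_{10}$. Then $\mathbb E(\log_-f(X))^2\le C\Theta^5$.*

*Proof.* A doubly stochastic matrix has permanent at least $n!/n^n$ [22], [23]. Every positive matrix can be scaled by positive diagonal matrices to be doubly stochastic [24]. Together with the nonnegativity of relative entropy, these facts give

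$$\log\operatorname{perm}N\ge\log(n!/n^n)+\sum_{i,j}D_{ij}\log(N_{ij}/D_{ij}) \tag{11}$$

for every positive $N$ and every doubly stochastic $D$.

Let $r_i$ and $c_j$ be the row and column averages of $[p_i(X_j)]$. We have $c_j-1=m(X_j)/\sqrt n$. Also, $r_i$ is an average of bounded independent variables, and its mean is $1+\langle\psi_i,m'\rangle/\sqrt n$. So $r_i-1$ and $c_j-1$ have $L^{10}$ norms at most $C\Theta/\sqrt n$.

Fix a small constant $\eta>0$. Consider the event on which all $|r_i-1|$ and $|c_j-1|$ are at most $\eta$, and all averages $n^{-1}\sum_jp_i(X_j)p_k(X_j)$ are at least $B^{-3}/2$. By Markov's and Hoeffding's inequalities, its complement has probability at most $C\Theta^{10}n^{-4}$. Jensen's inequality gives $\log_-f\le n^{-1}\sum_{i,j}|\log p_i(X_j)|$, whose $L^4$ norm is at most $Cn$. The complement therefore contributes at most $C\Theta^5$.

On the event, define

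$$N_{ij}=\frac{p_i(X_j)}{c_j},\qquad\delta_i=\frac1n\sum_jN_{ij}-1,\qquad a_{ik}=\frac1n\sum_jN_{ij}N_{kj},$$

$$u_{ij}=\frac1n\sum_kN_{kj}\frac{\delta_i-\delta_k}{a_{ik}}.$$

Then $\sum_i\delta_i=0$, and $|u_{ij}|\le C\eta\le1/2$. Antisymmetry gives $\sum_iN_{ij}u_{ij}=0$, and direct substitution gives $n^{-1}\sum_jN_{ij}u_{ij}=\delta_i$. Thus $D_{ij}=N_{ij}(1-u_{ij})/n$ is doubly stochastic. By (11) and $-\log(1-u)\ge u$,

$$\log\frac{\operatorname{perm}N}{n!}\ge-\frac1n\sum_{i,j}N_{ij}u_{ij}^2\ge-C\sum_i\delta_i^2.$$

Since $|\delta_i|\le|r_i-1|+Cn^{-1}\sum_j|c_j-1|$, restoring the column factors yields

$$\log f\ge\sum_j(c_j-1)-C\sum_j(c_j-1)^2-C\sum_i(r_i-1)^2.$$

The first sum has mean $\langle m,m'\rangle$ and variance at most $B\|m\|_2^2$. Hence each of the three sums has $L^2$ norm at most $C\Theta^2$. ∎

## Appendix D: Proof of Proposition 2

For either regime, put

$$M[t]=\frac1{\sqrt n}\sum_i\psi_i[t],\qquad\hat A[t]=\frac1n\sum_i\psi_i[t]\otimes\psi_i[t].$$

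At each $x$, $M[t](x)$ is a centered, normalized sum of bounded independent variables. Thus $\mathbb E\|M[t]\|_{10}^{10}\le C$. Similarly, $\mathbb E\|\hat A[t]-A\|_{\rm HS}^2\le C/n$.

Let $M=(M[1],\dots,M[T])$, and let $A$ and $\Sigma$ act separately on each time coordinate. Define

$$m^b=\mathbb E[M\mid b],\qquad V^b=\operatorname{Cov}(M\mid b),\qquad\Gamma^b=\Sigma+V^b,\qquad\phi^b=\phi_{m^b,\Gamma^b}.$$

For trivial $b$, these give $m^b=0$ and $\Gamma^b=\Gamma$. The sensors are independent given $b$.

**Step 1: Covariances.** Given its endpoints, a hidden chain is Markov, with transition probabilities at least $B^{-2}$ before the last step. So the $(t,u)$ block of $V^b$ has trace norm at most $C\varrho^{|u-t|}$. For $t\le u$, the conditional law of its states from time $t-1$ to time $u$ has density $1+O(\varrho^t+\varrho^{T-u})$ with respect to the stationary law. The $(t,u)$ block of $\Gamma^b-\Gamma$ therefore has trace norm at most $C\min\{\varrho^{u-t},\varrho^t+\varrho^{T-u}\}$. Summing these bounds, and using independence across sensors for the mean, gives

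$$B^{-2}\preceq\Gamma^b\preceq C,\qquad\|\Gamma^b-\Gamma\|_{\rm tr}\le C,\qquad\mathbb E\|m^b\|^2\le C. \tag{12}$$

On operators between $B^{-2}$ and $C$, both derivatives of $\mathcal D$ are bounded in operator norm. Thus $\mathcal D$ is Lipschitz in trace norm, with a constant independent of the dimension.

We now use the standard circulant comparison [25]. The spectrum satisfies $B^{-2}\preceq\Sigma\preceq\Phi(\omega)\preceq C$. Both $\Phi-\mathrm{Id}$ and its derivative are bounded in trace norm, so $G\le C$. The block circulant operator with Fourier blocks $\Phi(2\pi j/T)$ differs from $\Gamma$ in trace norm by at most $C\sum_u|u|\varrho^{|u|}$. Comparing the resulting Riemann sum with (6), we obtain

$$|\mathcal D(\Gamma_1,\Gamma_*)-TG|\le C. \tag{13}$$

Finally, let $\bar A=n^{-1}\sum_{\theta,a}\psi_{\theta,a}\otimes\psi_{\theta,a}$, acting on each time coordinate. It has a bounded kernel. The operator $K=\Gamma^b-\mathrm{Id}$ lies between $\pm T\bar A$. From $(\Gamma^b)^{-1}-\mathrm{Id}=-K+K(\Gamma^b)^{-1}K$, we get

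$$-C_T\bar A\preceq(\Gamma^b)^{-1}-\mathrm{Id}\preceq C_T\bar A. \tag{14}$$

The quantity $\langle Y,\bar AY\rangle=n^{-1}\sum_{\theta,a,t}\langle Y[t],\psi_{\theta,a}\rangle^2$ has bounded moments under $\mu^{\otimes nT}$ and under either stationary regime.

**Step 2: Approximation of the density.** We show that

$$\log F^b-\log\phi^b(Y)\to0 \tag{15}$$

in probability, when the data have law $\mu^{\otimes nT}$ and are independent of $b$.

Given the hidden path, the snapshots are independent with permanent densities $f_t$. Hence $F^b=\mathbb E[\prod_tf_t\mid b]$, where the expectation is over hidden paths only. With $v=\Sigma^{-1}Y$ and $\zeta\sim\mathcal N(0,\Sigma^{-1})$, put

$$\Psi(M)=\prod_t\phi_{M[t],\Sigma}(Y[t])=\phi_{0,\Sigma}(Y)\,\mathbb E_\zeta\,e^{\langle v+\mathrm i\zeta,M\rangle}.$$

The factor $\phi_{0,\Sigma}(Y)$ is at most $C_T$.

Let $\kappa_i$ be the maximum of $|\sum_t\langle v[t]+\mathrm i\zeta[t],\psi_i[t]\rangle|$ over the hidden paths of sensor $i$. There are at most $C_T$ paths, and the functions $\Sigma^{-1}\psi_{\theta,a}$ are uniformly bounded. Therefore $\mathbb E\kappa_i^3\le C_T$. In particular, $n^{-1}\sum_i\kappa_i^3=O_P(1)$ and $\max_i\kappa_i=O_P(n^{1/3})$.

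By (9), $\mathbb E[e^{\langle v+\mathrm i\zeta,M\rangle}\mid b]$ is $1+o_P(1)$ times its value for $M\sim\mathcal N(m^b,V^b)$. By Hoeffding's lemma, both values have modulus at most

$$\exp\Big(\langle v,m^b\rangle+\frac1{2n}\sum_i\kappa_i^2\big|_{\zeta=0}\Big)=O_P(1).$$

This bound does not involve $\zeta$, so we may average over $\zeta$. A Gaussian mixture of the densities $\phi_{M,\Sigma}$ is $\phi^b$, and hence

$$\mathbb E[\Psi(M)\mid b]=\phi^b(Y)+o_P(1).$$

Hoeffding's lemma also gives $\mathbb E[\Psi(M)^2\mid b]=O_P(1)$.

Let $\mathcal T$ be the event that $\|M[t]\|_3\le R$ and $\|\hat A[t]-A\|_{\rm HS}\le n^{-1/4}$ for all $t$. Its complement has probability at most $C_T/R+o(1)$. Uniformly on $\mathcal T$, Lemma 3 shows that $\prod_tf_t-\Psi(M)\to0$ in $L^2(\mu^{\otimes nT})$.

The contribution of $\mathcal T^c$ to $F^b$ has mean $\mathbb P(\mathcal T^c)$. Its contribution to $\mathbb E[\Psi(M)\mid b]$ is at most $\mathbb P(\mathcal T^c\mid b)^{1/2}O_P(1)$. Letting $R\to\infty$ gives $F^b-\phi^b(Y)\to0$ in probability. By (12) and (14), $\log\phi^b(Y)=O_P(1)$, which proves (15).

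**Step 3: Uniform integrability.** Now couple $b_*$ and $b_1$ arbitrarily, and draw the data from $F_1^b$. We claim that $\log F_1^b$, $\log F_*^b$, $\log\phi_1^b$ and $\log\phi_*^b$ all have second moments at most $C_T$.

The function $x\log^2(e+x)$ is convex, and $\log^2(e+x)$ is concave. Two applications of Jensen's inequality and Lemma 3(a) give

$$\mathbb E\int F_1^b\log^2(e+F_1^b)\,d\mu^{\otimes nT}\le\mathbb E\log^2\Big(e+\prod_t\|f_t\|_2^2\Big)\le C_T. \tag{16}$$

Jensen's inequality also gives $\log_-F_*^b\le\sum_t\mathbb E[\log_-f_{*,t}\mid b_*]$. Here the hidden path of regime $*$ is drawn afresh given $b_*$. Condition on the hidden paths of both regimes and apply Lemma 4. The resulting bound involves only the marginal moments of $\|M[t]\|_{10}$, so it holds for every coupling.

The remaining two tails follow from $\mathbb P(F_1^b<e^{-x})\le e^{-x}$ and $\mathbb P(F_*^b/F_1^b>e^x)\le e^{-x}$.

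For $\log\phi^b$, (14) controls the quadratic term in $Y$. The linear term has conditional second moment at most $C\|m^b\|^2(1+\|m_1^b\|^2)$. The other terms are at most $C_T(1+\|m^b\|^2)$. This proves the claim.

By (16), the densities $F_1^b$ are uniformly integrable. Therefore (15) remains true under the present law of the data, for both regimes. The second-moment bounds upgrade it to convergence in $L^1$. Exchanging the two regimes gives the same conclusions for data from regime $*$.

**Step 4: The Gaussian divergence.** Given $b_1$, the fluctuation $Y$ has mean $m_1^b$ and covariance $\Gamma_1^b+\mathcal R$. The remainder $\mathcal R$ is block diagonal, with quadratic forms

$$z\mapsto\frac1{\sqrt n}\int z^2\,m_1^b[t]\,d\mu+\big\langle z,\big(A_1-\mathbb E[\hat A_1[t]\mid b_1]\big)z\big\rangle.$$

By (14), the operator $(\Gamma_*^b)^{-1}-(\Gamma_1^b)^{-1}$ has a kernel bounded by $C_T$. Its trace against $\mathcal R$ therefore tends to zero in $L^1$. Combining this with Step 3 gives

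$$d(b_*,b_1)=\mathcal D(\Gamma_1^b,\Gamma_*^b)+\tfrac12\big\langle m_1^b-m_*^b,(\Gamma_*^b)^{-1}(m_1^b-m_*^b)\big\rangle+o(1),$$

with the error tending to zero in $L^1$. Now (12), (13) and the Lipschitz property of $\mathcal D$ prove (7).

The assertions about $\ell(Y)$ follow from Steps 1–3 with trivial $b$. Its post-change mean is exactly $\mathcal D(\Gamma_1,\Gamma_*)$, because $Y$ is centered with covariance $\Gamma_1$. ∎

## Appendix E: Proof of Theorem 2

Here regime $*$ is regime 0.

**Part (a).** By Proposition 2 and bounded convergence,

$$\mathbb E_0e^{pZ_j}\le e^{-1}\big(e^{-h}+\mathbb E_0\min\{F_{1,T}/F_{0,T},e^h\}+o(1)\big)\le1$$

for large $n$. By Lemma 2 and Markov's inequality, each window raises a false alarm with probability at most $1/(2\gamma)$. Then (F1) gives $\mathrm{WARL}\ge\gamma$.

Since $\mathbb E_1\ell(Y)^2\le C_T$, a sufficiently large $h=h(T,L)$ gives $\mathbb E_1Z_j\ge(TG-C)/p$. Choose $p$ close to one and then $T$ large, so that

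$$\mathbb E_1Z_j\ge\frac{(T+\Delta)G}{1+\varepsilon/4}.$$

The norm of $\bigotimes_iP_{1,i}^u$ on centered square-integrable functions is the largest of the individual norms, which is at most $C\varrho^u$. Thus, in stationarity, a sum of $N$ consecutive $Z_j$ has variance $O(N)$, uniformly in $n$. By Chebyshev's inequality, it exceeds $\log(2\gamma)$ with probability $1-o(1)$.

From any initial state, the network is within total variation $o(1)$ of stationarity after $C\log n$ steps. Each successive post-change period of length $C\log n+(N+1)(T+\Delta)$ therefore stops the test with conditional probability $1-o(1)$. Since $\log n=o(\log\gamma)$, the delay bound follows.

**Part (b).** The upper bound follows from (a). For the lower bound, let $\tau$ satisfy the false alarm constraint, and put $\mathsf d=\mathrm{WADD}(\tau)+1$. We may assume that $\mathsf d\le2\log\gamma/G$. Draw $\nu$ and the history as in (F2).

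We first show that the law $\chi$ of the hidden states at time $\nu-1$ is almost stationary. For a function $f$ with values in $[0,1]$, shifting the sum $\sum_{t=0}^{\tau-1}f(S[t])$ by $u$ steps changes it by at most $u$. Hence $\chi$ is within total variation $u/\gamma$ of its image after $u$ pre-change steps. Taking $u=\lceil C\log(n\gamma)\rceil$, we find that $\chi$ is within $C\log(n\gamma)/\gamma$ of $\bigotimes_i\pi_{0,i}=\bigotimes_i\pi_{1,i}$.

From the states at time $\nu-1$, run two conditionally independent hidden processes, one for each regime. The true regime determines which process emits the samples. Reveal $\nu$, the history, and the states of both processes at times $\nu-1+jT$ for all $j\ge0$. This information has the same law with and without the change. Given it, the blocks of $T$ snapshots are independent, and block $j$ has a divergence $d_j$ of the form $d(b_*,b_1)$.

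By (3) and Jensen's inequality, $d_j\le CnT$. Replacing $\chi$ by the common stationary law therefore changes expectations of $(d_j-TG)^+$ by $o(1)$. Since (7) holds for every coupling,

$$\mathbb E(d_j-TG)^+\le C+o(1),\quad\text{uniformly in }j.$$

Fix $\beta>1$, and let $W=T\lceil\beta\mathsf d/T\rceil$. The event $\{\tau<\nu+W\}$ has probability at most $W/\gamma$ without the change, and at least $1-1/\beta$ with it. It is determined by the first

$$\tau'=\min\{\lceil(\tau-\nu+1)/T\rceil,\ W/T\}$$

blocks, and $\mathbb E_1\tau'\le\mathsf d/T+1$. Data processing and the chain rule for the stopped blocks give

$$\Big(1-\frac1\beta\Big)\log\frac\gamma W-\log2\le\mathbb E_1\sum_{j\le\tau'}d_j\le G\mathsf d+TG+\frac WT\big(C+o(1)\big).$$

We have $W=O(\log\gamma)$ and $W\le\beta\mathsf d+T$. Divide by $\log\gamma$ and pass to the limit. Then let $T\to\infty$, and finally $\beta\to\infty$. This gives $\mathsf d\ge(1-o(1))\log\gamma/G$.

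**Part (c).** Take $H=L_0^2(\mu)$. For fixed $T$, the covariances $\Gamma_1$ of the allowed post-change models form a bounded set in a space of bounded dimension. This set contains a $1$-net in trace norm whose cardinality is bounded independently of $n$. Run the tests for the corresponding models in parallel, and raise their thresholds by the logarithm of that cardinality. A union bound preserves the false alarm constraint.

Let $\Gamma'$ be a net point within distance one of the true $\Gamma_1$. By (13), its constant $G'$ differs from $G$ by $O(1/T)$. Under the true model, its Gaussian log-likelihood ratio has mean

$$\mathcal D(\Gamma_1,\Gamma_0)-\mathcal D(\Gamma_1,\Gamma')\ge TG-C.$$

Its second moment is at most $C_T$ by (14), since the true model also has mixture $\mu$. The proof of (a) now applies to this member of the net, with $T$ enlarged if necessary. ∎

## References

[1] Z. Sun, S. Zou, R. Zhang, and Q. Li, "Quickest change detection in anonymous heterogeneous sensor networks," *IEEE Trans. Signal Process.*, vol. 70, 2022. arXiv:2202.13023.

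[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[3] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[4] W.-N. Chen and I-H. Wang, "Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[5] S. Marano and P. Willett, "Algorithms and fundamental limits for unlabeled detection using types," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[6] Z. Sun and S. Zou, "Quickest anomaly detection in sensor networks with unlabeled samples," arXiv:2209.01525.

[7] C.-D. Fuh and A. G. Tartakovsky, "Asymptotic Bayesian theory of quickest change detection for hidden Markov models," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[8] J. D. Kalbfleisch, J. F. Lawless, and W. M. Vollmer, "Estimation in Markov models from aggregate data," *Biometrics*, vol. 39, 1983.

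[9] L.-P. Liu, D. Sheldon, and T. G. Dietterich, "Gaussian approximation of collective graphical models," in *Proc. ICML*, 2014.

[10] I. Haasler, A. Ringh, Y. Chen, and J. Karlsson, "Estimating ensemble flows on a hidden Markov chain," in *Proc. IEEE CDC*, 2019.

[11] Z. Bai and T. Hsing, "The broken sample problem," *Probab. Theory Related Fields*, vol. 131, 2005.

[12] S. Jiao, Y. Wu, and J. Xu, "The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions," preprint, 2025.

[13] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.

[14] Y. Liang and Y. Han, "Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions," arXiv:2509.12584.

[15] Z. Harchaoui, L. Liu, and S. Pal, "Asymptotics of discrete Schrödinger bridges via chaos decomposition," *Bernoulli*, vol. 30, 2024.

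[16] A. Shvets, "Fixed-composition shuffle asymptotics in the full-support Gaussian regime," arXiv:2602.09029.

[17] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, 1975.

[18] J. J. Birch, "Approximations for the entropy for functions of Markov chains," *Ann. Math. Statist.*, vol. 33, 1962.

[19] T. Chiyonobu and S. Kusuoka, "The large deviation principle for hypermixing processes," *Probab. Theory Related Fields*, vol. 78, 1988.

[20] S. Janson, "Random regular graphs: Asymptotic distributions and contiguity," *Combin. Probab. Comput.*, vol. 4, 1995.

[21] J. F. C. Kingman, "The ergodic theory of subadditive stochastic processes," *J. Roy. Statist. Soc. B*, vol. 30, 1968.

[22] G. P. Egorychev, "The solution of van der Waerden's problem for permanents," *Adv. Math.*, vol. 42, 1981.

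[23] D. I. Falikman, "Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix," *Math. Notes*, vol. 29, 1981.

[24] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, vol. 35, 1964.

[25] R. M. Gray, "Toeplitz and circulant matrices: A review," *Found. Trends Commun. Inf. Theory*, vol. 2, 2006.
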